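# Separating a superclass of clique-tree and bipartition inequalities for the TSP in minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook, Espinoza and Goycoolea (2010) separated a superclass of the clique-tree inequalities in polynomial time, assuming a planar support graph and a fixed number of handles. We remove the bound on the number of handles and replace planarity by the exclusion of an arbitrary fixed minor. For each fixed $q$, our polynomial-time algorithm takes a point of the subtour polytope whose support graph has no $K_q$ minor. It finds a violated valid inequality whenever the point violates a clique-tree or bipartition inequality, with any number of handles and teeth. The same holds for a wider class of generalized domino-parity inequalities, defined by two disjointness conditions. The inequality returned need not belong to these classes.

## 1 Introduction

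The symmetric traveling salesman problem (TSP) asks for a cheapest hamiltonian circuit, or *tour*, in a complete graph on a set $V$ of $n\ge3$ vertices. Exact codes follow Dantzig et al. [7]. They solve a linear programming (LP) relaxation, look for an inequality that holds for all tours but fails at the LP solution $x^*$, add it, and repeat. The search within a prescribed class of inequalities is the *separation problem* for that class. An algorithm *separates a superclass* if it returns some violated valid inequality whenever a member of the class is violated.

We write $\delta(S)$ for the set of edges leaving $S$, $E(S:T)$ for the set of edges between disjoint sets $S$ and $T$, and $x(F)$ for $\sum_{e\in F}x_e$. The *subtour polytope* consists of the vectors $x\ge0$ with
$$x(\delta(v))=2\quad(v\in V),\qquad x(\delta(S))\ge2\quad(\emptyset\ne S\subsetneq V).$$
Separation over this polytope is polynomial, so we assume throughout that it contains $x^*$. The edges with $x^*_e>0$ form the *support graph*.

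Beyond the subtour constraints, the best known cuts are the comb inequalities and their versions with several handles, among them the clique-tree [17] and bipartition [3] inequalities. Finet and Drouin-Touchette [10] recently proved that exact comb separation is NP-hard. The positive results for arbitrary support graphs restrict the inequality or its violation. Carr [5] fixes the numbers of handles and teeth, Caprara et al. [4] treat maximally violated mod-$k$ cuts, and Fleischer et al. [11] treat a superclass of the simple combs.

A second line of work restricts the support graph. For planar support graphs, Fleischer and Tardos [12] found maximally violated combs, and Letchford [18] separated the domino-parity inequalities, which include all combs. Cook, Espinoza and Goycoolea [6] then introduced the generalized domino-parity (GDP) inequalities. In planar support graphs they separate those with boundedly many handles, large teeth, and halves per tooth. This gives their principal result, an $O(n^{h^4})$ algorithm for a superclass of the clique-tree inequalities with $h$ handles.

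We strengthen that result in two ways. **For every fixed $q$, a superclass of all clique-tree and bipartition inequalities can be separated in polynomial time when the support graph has no $K_q$ minor.** The exponent depends on $q$ alone. The theorem applies, for example, to graphs of bounded genus and to graphs obtained from them by adding a bounded number of vertices with arbitrary neighborhoods. We know of no earlier result of this generality, even for combs.

The class we treat is that of the *locally disjoint* GDP inequalities, defined below. It omits domino-parity inequalities with overlapping teeth and general star inequalities, so it does not contain every inequality separated in [6, 18].

Our algorithm tests $x^*$ against a single LP of polynomial size. From [6] we take the division of the slack into tooth and handle terms, and the enumeration of near-minimum cuts. The tooth terms are controlled by flows, in a disjunctive formulation of the kind introduced by Balas [2]. The handle terms are controlled by local distributions in the style of Sherali and Adams [21], which are exact on structures of bounded treewidth [22]. We apply them to the coordinates of a tour in a generating set of the cycle space. In the plane these coordinates record which faces the tour encloses, an idea close to the use of duality in [12, 18] and to the formulation in [1].

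Section 2 describes the inequalities. Section 3 constructs the relaxation, and Section 4 proves a lemma for teeth and a lemma for handles. Section 5 combines them into the separation algorithm.

## 2 Classes of TSP inequalities

### 2.1 Locally disjoint GDP inequalities

Take two finite families of nonempty proper subsets of $V$, called *handles* and *teeth*, and a relation $T\sim H$ between them. Whenever $T\sim H$, we require $T\cap H$ and $T\setminus H$ to be nonempty, and we call $T\cap H$ a *half* of $T$. We impose two conditions.

1. The teeth related to any one handle $H$ are pairwise disjoint, and their number $r_H$ is odd.
2. The halves of any one tooth $T$, one for each related handle, are pairwise disjoint.

Let $k_T$ be the number of halves of $T$. Put $\beta_T=k_T/(k_T-1)$ if the halves cover $T$, and $\beta_T=1$ otherwise. We call
$$\sum_H x(\delta(H))+\sum_T\beta_T\,x(\delta(T))\ \ge\ \sum_H(r_H+1)+2\sum_T\beta_T \tag{1}$$
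a *locally disjoint GDP inequality*. It is a GDP inequality in the sense of [6], and hence valid for all tours. Handles may intersect, and so may teeth that share no handle.

For a tooth $T$ with halves $T_1,\dots,T_k$, and for a handle $H$, define
$$w_T(x)=\beta_T\big(x(\delta(T))-2\big)+\sum_{j=1}^k\big(x(E(T_j:T\setminus T_j))-1\big),$$
$$F_H=\delta(H)\setminus\bigcup_{T\sim H}E(T\cap H:T\setminus H).$$
As observed in [6], collecting terms shows that the slack of (1) is
$$\sum_T w_T(x)+\sum_H\big(x(F_H)-1\big). \tag{2}$$
With $T_0=T\setminus\bigcup_{j\ge1}T_j$ and $\bar T=V\setminus T$, we also have the identity
$$x(\delta(T))+\sum_{j=1}^k x(E(T_j:T\setminus T_j))=x(E(T_0:\bar T))+\sum_{j=1}^k x(\delta(T_j)). \tag{3}$$

### 2.2 Bipartition and clique-tree inequalities

A *bipartition inequality* [3] is the case of (1) in which the handles are pairwise disjoint, the teeth are pairwise disjoint, and $T\sim H$ means $T\cap H\neq\emptyset$. Its coefficients are at most 6, since each end of an edge lies in at most one handle and one tooth, and $\beta_T\le2$.

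It is a *clique-tree inequality* [17] if every $\beta_T$ equals 1 and the graph of the relation $\sim$ is a tree. The coefficients are then at most 4. A comb is a clique tree with one handle.

## 3 A relaxation for minor-free support graphs

From now on $G=(V,E)$ is the support graph of $x^*$, and it has no $K_q$ minor. Edge sets and connectivity refer to $G$ unless another graph is named. We define a polytope $\mathcal R\subseteq\mathbb R^E$ by four groups of linear constraints with auxiliary variables.

### 3.1 Small sets and flows

Let
$$\mathcal A=\{A:\ \emptyset\ne A\subsetneq V,\ x^*(\delta(A))<4\}.$$
This family contains all singletons. Every member is connected, since a disconnected set has cut value at least $2+2$.

The *state* of $A$ in a tour $\tau$ is the set $\tau\cap\delta(A)$ if this set has two edges, and the symbol $\bot$ otherwise. For each $A\in\mathcal A$ we introduce a probability distribution $p_A$ on $\bot$ and the two-element subsets of $\delta(A)$.

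**(R1)** We have $0\le x\le1$, and $p_{\{v\}}(\bot)=0$ for all $v\in V$. For $A\in\mathcal A$ and $e\in\delta(A)$, we have $\sum_{\alpha\ni e}p_A(\alpha)\le x_e$.

The next constraints are imposed for every ordered pair $(u,v)$ of distinct vertices, each pair having its own variables. They model a tour as two paths directed from $u$ to $v$. Replace each edge by two opposite arcs, and let $\delta^-(A)$ be the set of arcs entering $A$. A *directed state* of $A$ is either $\bot$ or a pair consisting of an entering arc and a leaving arc on distinct edges.

Consider each assignment $\alpha$ of directed states to at most two members of $\mathcal A$ that avoid $u$ and $v$. It receives a scalar $\lambda^\alpha\ge0$ and an arc vector $g^\alpha\ge0$.

**(R2)** The vector $g^\alpha$ is a flow of value $2\lambda^\alpha$ from $u$ to $v$. If $\alpha$ assigns $\bot$ to $A$, then $g^\alpha(\delta^-(A))\ge2\lambda^\alpha$. If it assigns a pair of arcs to $A$, then $g^\alpha$ equals $\lambda^\alpha$ on these arcs and vanishes on all other arcs entering or leaving $A$.

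**(R3)** If $\alpha$ involves at most one set, and $A$ is a further set avoiding $u$ and $v$, then $(\lambda^\alpha,g^\alpha)$ is the sum of $(\lambda^{\alpha'},g^{\alpha'})$ over the extensions $\alpha'$ of $\alpha$ to $A$. The empty assignment satisfies $\lambda^\emptyset=1$ and $g^\emptyset_{ab}+g^\emptyset_{ba}=x_{ab}$. For assignments to a single set $A$, forgetting directions turns the distribution $\lambda$ into $p_A$.

### 3.2 Near-embeddings and cycle families

A *$\kappa$-near-embedding* of a graph $J$ expresses it as an edge-disjoint union of a graph $J_0$, embedded in a surface of Euler genus at most $\kappa$, and at most $\kappa$ pairwise vertex-disjoint graphs called *vortices*. The vortices have pairwise disjoint closed discs in the surface. A disc meets $J_0$ exactly in the vertices $u_1,\dots,u_m$ that its vortex shares with $J_0$, and these lie on its boundary in this order. The vortex has a path decomposition $\Omega_1,\dots,\Omega_m$ with $u_l\in\Omega_l$ and $|\Omega_l|\le\kappa$.

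In a rooted tree decomposition with bags $V_s$, let $Y_s$ be the intersection of $V_s$ with the parent bag. At the root, $Y_s=\emptyset$. The *torso* of $s$ is obtained from $G[V_s]$ by making $Y_s$, and $Y_t$ for every child $t$, into cliques.

**Theorem 1** (Robertson and Seymour [20]; for algorithms see [8, 14]). *For every $q$ there are a constant $\kappa$ and a polynomial-time algorithm that computes the following for any graph with no $K_q$ minor: a rooted tree decomposition with all $|Y_s|\le\kappa$, sets $Z_s\subseteq V_s$ with $|Z_s|\le\kappa$, and a $\kappa$-near-embedding of each torso minus $Z_s$.* □

We add $Y_s$ to $Z_s$ and double $\kappa$. Thus $Y_s\subseteq Z_s$, and the torso minus $Z_s$ is a subgraph of a $\kappa$-nearly embedded graph $J_s$. Vertices of $J_s$ outside $V_s\setminus Z_s$ are renamed and regarded as not belonging to $V$.

An edge set is *eulerian* if all its degrees are even. Sums of edge sets are taken modulo 2. The next lemma uses the standard way of adding vortices to a tree decomposition, as in Grohe [15]. Generating sets of cycles for graphs with vortices are also constructed, for a different purpose, by Geniet and Giocanti [13].

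**Lemma 2.** *For each $\kappa$ there is a constant $\omega\ge\kappa$ for which the following holds. From a $\kappa$-near-embedding of $J$ one can compute, in polynomial time, a multigraph $J'\supseteq J$ and a family $\mathcal C$ of eulerian sets spanning its cycle space, with this property.*

*Let $K',P_1,\dots,P_k$ be disjoint vertex sets, each connected in $J'$, such that every $P_i$ has a neighbor in $K'$. Let $\Gamma$ be the graph whose vertices are the $P_i$ and the members of $\mathcal C$ meeting $\delta_{J'}(K')$, with the following edges.*

*(a) $P_i$ and $P_j$ are adjacent if an edge of $J'$ joins them.*

*(b) For each $e\in\delta_{J'}(K')$, the members of $\mathcal C$ containing $e$ form a clique $\Gamma_e$, together with the set $P_i$ containing an end of $e$ if there is one.*

*Then $\Gamma$ has treewidth at most $\omega$.*

**Proof:** *Construction.* By adding isolated vertices we may assume $m\ge3$ in each vortex. Draw new *rim edges* $\rho_l=u_lu_{l+1}$ along the boundary of its disc, with indices modulo $m$. Let $J_0'$ be $J_0$ together with all rim edges. The interior of each disc is a face of $J_0'$.

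For each $l$, join every pair of vertices in $\Omega_l$ by one edge *of level $l$*. Each original vortex edge serves as one of these, and the others are new. This defines $J'$. For $a\in\Omega_l$, let the *spoke* $s_l(a)$ be the level-$l$ edge $u_la$, or the empty set if $a=u_l$. The family $\mathcal C$ consists of:

1. the face boundaries of $J_0'$, taken modulo 2;
2. the sets $e+s_l(a)+s_l(b)$, for level-$l$ edges $e=ab$ with $a,b\ne u_l$;
3. the sets $\rho_l+s_l(a)+s_{l+1}(a)$, for $l<m$ and $a\in\Omega_l\cap\Omega_{l+1}$;
4. at most $\kappa$ further eulerian sets that, with those of type 1, span the cycle space of $J_0'$.

The sets of type 4 exist because the first homology group of the surface modulo 2 has dimension at most $\kappa$.

To see that $\mathcal C$ spans, take an eulerian set of $J'$. Sets of type 2 replace its level edges by spokes. Sets of type 3 move all spokes of a vertex $a$ to one fixed level, chosen to be $l$ if $a=u_l$. A remaining spoke would give degree one to a vertex outside $J_0'$. So what remains lies in $J_0'$, as required.

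*An embedded graph.* Subdivide each edge of $J_0'$ by a point bearing the name of that edge. Put a point in each face and join it to the points of the incident edges. Inside each disc, also join $\rho_l$ to $\rho_{l+1}$ for all $l$. The result is embedded in the surface.

A *fragment* is a component of $J_0[S\cap V(J_0)]$, where $S$ is one of $K',P_1,\dots,P_k$. Contract each fragment, with the points of its edges, to one vertex. Let $\Lambda$ be the subgraph induced by:

- the fragments, the rim points, and the face points of the discs;
- the points of those edges of $J_0$ that leave $K'$ or join two different sets $P_i$;
- the points of the faces whose boundaries are vertices of $\Gamma$.

Every edge of $J'$ outside $J_0$ has both ends in a vortex. Since $S$ is connected, each fragment of $S$ therefore contains some $u_l$, unless $S$ avoids the vortices and is a single fragment.

Take as *centers* the face points of the discs, together with $K'$ if it avoids the vortices. Rim points are within distance 1 of a center. Fragments containing some $u_l$, and all fragments of $K'$, are within distance 2. Points of edges leaving $K'$ are within distance 3. The retained face points and the remaining fragments are within distance 4, and all other points are within distance 5.

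There are at most $\kappa+1$ centers, so each component of $\Lambda$ has diameter at most $11(\kappa+1)$. By Eppstein [9], graphs of bounded Euler genus and bounded diameter have bounded treewidth. Hence the treewidth of $\Lambda$ is bounded in terms of $\kappa$.

*Transfer to $\Gamma$.* To each vertex of $\Gamma$ that is not of type 4 we assign a connected subset of $\Lambda$.

- A face boundary receives its face point and the retained points of the incident edges.
- A set of type 2 receives $\{\rho_l\}$, and a set of type 3 receives $\{\rho_l,\rho_{l+1}\}$.
- A set $P_i$ receives its fragments, the retained points of edges of $J_0$ with an end in $P_i$, and all $\rho_l$ such that $P_i$ meets $\Omega_l\cup\{u_{l+1}\}$.

We check that the last subset is connected. The rim points contributed by one vortex vertex form a cyclic interval, and for the vertex $u_l$ this interval is adjacent to its fragment. Two adjacent vertices of $P_i$ share either a fragment or a rim point. Finally, each assigned edge point of $J_0$ is adjacent to a fragment of $P_i$.

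Each vertex of $\Lambda$ lies in $O(\kappa^2)$ assigned subsets. Adjacent vertices of $\Gamma$ receive intersecting subsets. Indeed, if the adjacency comes from the edge $e$, both subsets contain the point $e$ when $e\in J_0'$, and both contain $\rho_l$ when $e$ has level $l$.

In a tree decomposition of $\Lambda$, replace each bag by the vertices of $\Gamma$ whose subsets meet it. Then add the vertices of type 4 to every bag. This is a tree decomposition of $\Gamma$ whose width is bounded in terms of $\kappa$. □

Let $J_s'$ and $\mathcal C_s$ be the result of applying Lemma 2 to $J_s$.

### 3.3 Parity constraints

Let $W_s$ be the union of the bags of $s$ and its descendants, minus $Y_s$. Let $E_s$ be the set of edges with an end in $W_s$. The sets $E_t$ of the children $t$ of $s$ are disjoint subsets of $E_s$. The remaining edges of $E_s$ have both ends in $V_s$, and we call them the *own edges* of $s$.

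Create a set $N_s$ of *virtual edges*, one for each pair of vertices in $Y_s$. Let $M_s$ consist of the own edges of $s$, the set $N_s$, and the sets $N_t$ of the children. It is a multigraph on $V_s$, and each of its edges is parallel to an edge of the torso.

Consider vectors $y$ over $\mathrm{GF}(2)$ with a coordinate $y_e$ for every edge of $E$ and every virtual edge, and a coordinate $y_A$ for every $A\in\mathcal A$. Let $L$ be the linear space of those $y$ for which $\{e\in M_s:y_e=1\}$ is eulerian for every $s$.

Fix $s$ and $y\in L$. An edge of the torso minus $Z_s$ *represents* the edges of $M_s$ parallel to it. The other edges of $J_s'$ represent nothing. For $e\in J_s'$, let $\bar y_e$ be the sum of $y$ over the edges represented by $e$.

Fix a spanning forest of $J_s'$, and let $\pi(y)$ be the subset of this forest with the same odd-degree vertices as $\bar y$. Then $\bar y+\pi(y)$ is eulerian. So we can compute linear functions $z_c$ on $L$, for $c\in\mathcal C_s$, such that
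$$\bar y_e=\pi_e(y)+\sum_{c\in\mathcal C_s:\ e\in c}z_c(y)\qquad(e\in J_s'). \tag{4}$$
The degree of $\bar y$ at a vertex $a\in V_s\setminus Z_s$ has the parity of the sum of $y$ over the edges of $M_s$ from $a$ to $Z_s$. Therefore **$\pi(y)$ depends only on the values of $y$ on the edges of $M_s$ that meet $Z_s$.**

We introduce two kinds of *tests*. Each value of a test is a system of linear equations on $y$.

- For each $s$ and $c\in\mathcal C_s$, the test $z_c$ has the values $z_c(y)=0$ and $z_c(y)=1$.
- For each $s$ and $A\in\mathcal A$ there is a test $X_{A,s}$. Its value $\bot$ means $y_A=1$, and is not allowed when $|A|=1$. Every other value requires $y_A=0$ and prescribes $y_e$ for all edges of $E\cup M_s$ with exactly one end in $A$. Exactly two edges of $E$, and at most four virtual edges, are prescribed to be 1.

A value of $X_{A,s}$ specifies a state of $A$, namely $\bot$ or its two edges of $E$. An assignment of values to several tests is *compatible* if some $y\in L$ satisfies all its equations. Put $d=2\kappa+\omega+1$.

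**(R4)** For each set $I$ of at most $d$ tests there is a probability distribution $\mu_I$ on the compatible assignments to $I$. For $I'\subseteq I$, the distribution $\mu_{I'}$ is the marginal of $\mu_I$. The state specified by $X_{A,s}$ has distribution $p_A$.

Let $\mathcal R$ be the set of vectors $x$ that extend to a solution of (R1)–(R4).

**Proposition 3.** *The incidence vector of every tour of $G$ lies in $\mathcal R$.*

**Proof:** Let $\tau$ be a tour of $G$. We concentrate every distribution on the outcome determined by $\tau$, which clearly satisfies (R1).

For $(u,v)$, direct both paths of $\tau$ from $u$ to $v$. A set avoiding $u$ and $v$ is entered as often as it is left, and it is entered at least twice if its state is $\bot$. Give the true assignments $\lambda=1$ and this flow, and give all other assignments zero. This satisfies (R2) and (R3).

For (R4), let $y$ agree with the incidence vector of $\tau$ on $E$, and put $y_A=1$ exactly when $A$ has state $\bot$. For $e=ab\in N_s$, let $y_e$ be the parity of the number of $a$–$b$ subpaths of $\tau$ whose interior is nonempty and contained in $W_s$. At a vertex $a\in Y_s$, the sum of $y$ over the incident edges of $N_s$ is then congruent to $|\tau\cap E_s\cap\delta(a)|$.

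Applying this to the children of $s$ shows that, at any $a\in V_s$, the sum of $y$ over the incident edges of $M_s\setminus N_s$ is also congruent to $|\tau\cap E_s\cap\delta(a)|$. This number is 2 if $a\notin Y_s$, and it is cancelled by $N_s$ otherwise. Hence $y\in L$.

Finally, suppose $|\tau\cap\delta(A)|=2$. A virtual edge of value 1 with exactly one end in $A$ comes from a subpath that uses an edge of $\delta(A)$. The subpaths counted in $N_s$ are edge-disjoint, and so are those counted in the sets $N_t$ of the children. So $M_s$ has at most four such virtual edges. Thus $y$ gives every test a value, and these values are compatible. □

## 4 Properties of the relaxation

Throughout this section we fix a solution of (R1)–(R4), with projection $x$.

### 4.1 Teeth

Let $A\in\mathcal A$ be a half of a tooth $T$, and let $B$ be a component of $G[T\setminus A]$. Write $\gamma(A,B,T)$ for the probability, under $p_A$, that the state of $A$ consists of one edge to $B$ and one edge to $\bar T$. The *cost* of the half is
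$$\theta(A,T)=1-\max_B\gamma(A,B,T).$$

**Lemma 4.** *If the halves $T_1,\dots,T_k$ of $T$ all belong to $\mathcal A$, then $\sum_j\theta(T_j,T)\le w_T(x)$.*

**Proof:** Suppose first that $T_0\ne\emptyset$, so that $\beta_T=1$. Choose $u\in T_0$ and $v\in\bar T$, and use the flows of the pair $(u,v)$. Let $B_j$ be the component of $G[T\setminus T_j]$ containing $u$. Put $\gamma_j=\gamma(T_j,B_j,T)$ and $\sigma_j=x(\delta(T_j))-2$. By (3), it suffices to prove
$$x(E(T_0:\bar T))+\sum_{j=1}^k(\sigma_j+\gamma_j)\ge2. \tag{5}$$

Let $(\lambda_j,g_j)$ be the variables of the assignment that gives $T_j$ the state $\bot$. By (R2), (R3) and flow conservation,
$$\sigma_j=2g_j(\delta^-(T_j))-2\lambda_j\ \ge\ g_j(\delta^-(T_j)). \tag{6}$$
In particular, all terms of (5) are nonnegative. Each half is connected, so we may replace $T$ by the component of $G[T]$ containing $u$ and discard the halves outside it. We therefore assume that $T$ is connected.

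Put $U_j=T\setminus B_j$ and $D_j=U_j\setminus T_j$. Both $U_j$ and $B_j\cup T_j$ are connected, and no edge joins $D_j$ to $B_j$. Consider $i\ne j$. If $T_i\subseteq D_j$, then $B_j\cup T_j\subseteq B_i$, and so $U_i\subseteq D_j$. The case $T_j\subseteq D_i$ is symmetric. In the remaining case $T_i\subseteq B_j$ and $T_j\subseteq B_i$. Then $U_j$ avoids $T_i$ and meets $B_i$, so it lies in $B_i$ and is disjoint from $U_i$.

Thus the sets $U_j$ form a laminar family. Put $D_0=T$. For $j\ge0$, call $i$ a *successor* of $j$ if $U_i$ is a maximal member of the family inside $D_j$. Each $i\ge1$ is a successor of exactly one index. Let $O_j$ be $D_j$ minus the sets $U_i$ of its successors. The sets $O_j$ partition $T_0$.

Let $\eta_j$ be the sum of $\lambda^\alpha$ over the directed states of $T_j$ that enter from $B_j$ and leave to $D_j$. Put $m_j=\sigma_j+\gamma_j+\eta_j$.

*Claim.* Let $g$ be $g^\emptyset$, or a sum of vectors $g^\alpha$ over some directed states of one half other than $T_i$. Then the net flow of $g$ from $U_i$ to $\bar T$ is at most $m_i$.

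By conservation on $U_i$, this net flow equals the net flow from $B_i$ to $T_i$. Use (R3) to split $g$ according to the directed state $\alpha'$ of $T_i$. By nonnegativity, the piece belonging to $\alpha'$ is at most $g^{\alpha'}$. The piece for $\bot$ contributes at most $\sigma_i$, by (6). Any other piece contributes a positive amount only if $\alpha'$ enters from $B_i$ and leaves to $\bar T$ or $D_i$, and it then contributes at most $\lambda^{\alpha'}$. These amounts add up to at most $\gamma_i+\eta_i$, proving the claim.

For $j\ge1$, take $g$ to be the sum over the states counted in $\eta_j$. It sends $\eta_j$ from $T_j$ to $D_j$ and nothing back. Hence its net flow from $D_j$ to $\bar T$ is $\eta_j$. For $j=0$, take $g=g^\emptyset$, whose net flow from $D_0$ to $\bar T$ is $\eta_0:=2$. In both cases $g\le g^\emptyset$, so the claim gives
$$\eta_j\le x(E(O_j:\bar T))+\sum_{i\text{ successor of }j}m_i .$$
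Sum over $j\ge0$ and cancel $\eta_1,\dots,\eta_k$. This gives (5).

Now suppose $T_0=\emptyset$. For each $i$, the case just proved applies to $T$ with the half $T_i$ omitted, and gives
$$\sum_{j\ne i}\theta(T_j,T)\le x(\delta(T))-2+\sum_{j\ne i}\big(x(E(T_j:T\setminus T_j))-1\big).$$
Summing over $i$ and dividing by $k-1$ completes the proof. □

### 4.2 Handles

By (R4), any event that involves at most $d$ tests has a well-defined probability. We use the following form of the junction tree property [22].

**Lemma 5.** *Let $\alpha$ be an assignment of positive probability to at most $2\kappa$ tests. Let $\Gamma$ be a graph of treewidth at most $\omega$ whose vertices are other tests. There is a joint distribution of values for the vertices of $\Gamma$ that agrees, on every clique of $\Gamma$, with $\mu$ conditioned on $\alpha$.*

**Proof:** Take a rooted tree decomposition of $\Gamma$ with bags of size at most $\omega+1$. The conditional distributions on the bags are defined, and they agree on intersections. Sample the root bag. Then sample each further bag conditionally on its intersection with its parent. Every bag receives its prescribed distribution, and every clique lies in a bag. □

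Let $H\subseteq V$ be partitioned into members of $\mathcal A$, called *parts*. Some parts are *marked*. Each marked part $P$ has a nonempty connected set $B_P\subseteq V\setminus H$, and these sets are pairwise disjoint. For unmarked $P$ put $B_P=\emptyset$.

An unmarked part is *good* if its state is not $\bot$ and contains no edge of $\delta(H)$. A marked part $P$ is *good* if its state is not $\bot$, contains exactly one edge of $\delta(H)$, and this edge lies in $E(P:B_P)$. We denote this edge by $e(P)$. A part that is not good is *bad*.

**Lemma 6.** *If the number of marked parts is odd, then $\sum_P\Pr[P\text{ is bad}]\ge1$.*

**Proof:** We may assume $E(P:B_P)\neq\emptyset$ for every marked $P$, since otherwise $P$ is always bad. We use three standard facts about a connected set $S$ and a node $s$.

- (F1) If $S$ meets $W_s$ and avoids $Y_s$, then $S\subseteq W_s$.
- (F2) If $S$ meets $V_s$ and contains an end of an edge of $E_t$, where $t$ is a child of $s$, then $S$ meets $Y_t$.
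- (F3) The set $S\cap V_s$ is empty or connected in the torso of $s$.

An edge, virtual or not, is *crossing* if exactly one of its ends is in $H$. Its *owner* is the part containing that end. A value of $X_{P,s}$ other than $\bot$ prescribes $y_e$ for every crossing edge of $M_s$ owned by $P$.

*Step 1: The induction.* Let $n_s$ be the number of marked parts contained in $W_s$. Call $s$ *faulty* if all parts meeting $Y_s$ are good and the congruence
$$\sum_{e\in N_s\text{ crossing}}y_e\ \equiv\ n_s+\big|\{P\text{ marked}:P\cap Y_s\ne\emptyset,\ e(P)\in E_s\}\big|\pmod 2 \tag{7}$$
fails. This event is determined by the at most $\kappa$ tests $X_{P,s}$ with $P\cap Y_s\neq\emptyset$. It is also determined by the corresponding tests at the parent of $s$. The two descriptions agree on compatible assignments, so they have the same probability.

We prove, from the leaves upward, that
$$\Pr[s\text{ is faulty}]\le\sum_{P\subseteq W_s}\Pr[P\text{ is bad}]. \tag{8}$$
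At the root, (7) says that the number of marked parts is even. The root is thus faulty with probability 1, and the lemma follows from (8).

Fix $s$. By (F1), a part lies in $W_s$ exactly when it either lies in $W_t$ for one child $t$, or meets $V_s$ and avoids $Y_s$. These alternatives exclude each other.

Call a part $P$ that meets $V_s$ *global* if $P\cup B_P$ meets $Z_s$, and *local* otherwise. There are at most $\kappa$ global parts, and they include all parts meeting $Y_s$. Below, the value of such a part $P$ means the value of $X_{P,s}$.

Consider the at most $2\kappa$ tests $X_{P,s}$ for global $P$ and $X_{\{z\},s}$ for $z\in Z_s$. Let $\alpha$ be an assignment of positive probability to these tests under which $s$ is faulty and every global part is good. We shall show
$$\sum_{t\text{ child of }s}\Pr[t\text{ is faulty}\mid\alpha]+\sum_{P\text{ local}}\Pr[P\text{ is bad}\mid\alpha]\ \ge\ 1. \tag{9}$$
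This suffices. If $s$ is faulty, then either such an $\alpha$ occurs or some global part avoiding $Y_s$ is bad. Multiplying (9) by $\Pr[\alpha]$, summing over $\alpha$, and applying (8) to the children therefore gives (8) for $s$.

Let $L_\alpha\neq\emptyset$ be the set of $y\in L$ that satisfy $\alpha$. On $L_\alpha$ the coordinates of all edges of $M_s$ meeting $Z_s$ are constant. Hence $\pi(y)$ is constant on $L_\alpha$, and we denote it by $\pi$.

*Step 2: Dividing the cut into units.* Write $J'=J_s'$. A *border* is a pair $(K,K')$, where $K$ is a component of $J'[H\cap V(J')]$ and $K'$ is a component of $J'-K$ adjacent to $K$. The edges of the border are those of $\delta_{J'}(K')$. They join $K$ to $K'$ and are crossing. Each crossing edge of $J'$ belongs to exactly one border. Moreover, if two sets are connected in $J'$, one inside $H$ and one outside, then all edges between them belong to the same border.

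For a child $t$, the set $Y_t\setminus Z_s$ is a clique of $J'$. Its crossing edges, if there are any, thus belong to a single border, and we assign $t$ to that border.

We now partition the children of $s$ and the crossing own edges of $s$ into *units*. Each border gives a unit, consisting of the own edges that it contains and the children assigned to it. Every remaining child or edge is a unit by itself. For a unit $Q$, define two sets:

- $M_Q$ consists of the edges in $Q$ and the crossing edges of $N_t$ for $t\in Q$;
- $E_Q$ consists of the edges in $Q$ and the edges of $E_t$ for $t\in Q$.

The sets $M_Q$ partition the crossing edges of $M_s\setminus N_s$. The sets $E_Q$ are disjoint subsets of $E_s$ that cover its crossing edges. If $Q$ comes from $(K,K')$, then the edges of $M_Q$ avoiding $Z_s$ are exactly those represented by $\delta_{J'}(K')$. For any other unit, all edges of $M_Q$ meet $Z_s$.

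*For a local marked part $P$, the set $E(P:B_P)$ lies in a single $E_Q$.* Indeed, $P\subseteq W_s$, so this set lies in $E_s$. If $B_P$ avoids $V_s$, then (F1) places $B_P$ inside $W_t$ for one child $t$, and $E(P:B_P)\subseteq E_t$. Otherwise $P\cap V_s$ and $B_P\cap V_s$ are connected in $J'$ by (F3), so all edges of $J'$ between them belong to one border. Every own edge in $E(P:B_P)$ belongs to this border. If an edge of $E(P:B_P)$ lies in $E_t$, then $P$ and $B_P$ both meet $Y_t\setminus Z_s$ by (F2), so $t$ is assigned to the same border.

*Step 3: Finding an inconsistent unit.* Define
$$f_Q=\sum_{t\in Q}n_t+\big|\{P\text{ global, marked}:e(P)\in E_Q\}\big|+\big|\{P\text{ local, marked}:E(P:B_P)\subseteq E_Q\}\big|,$$
where $e(P)$ is read from $\alpha$. A marked part that meets $V_s$ and avoids $Y_s$ lies in $W_s$, so it is counted in exactly one $f_Q$. A marked part meeting $Y_s$ is counted once if $e(P)\in E_s$, and not at all otherwise. Hence $\sum_Qf_Q$ is the right side of (7).

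Next, $\sum_{e\in M_Q}y_e$ has a constant value $f_Q'$ on $L_\alpha$. The edges meeting $Z_s$ have constant values. An eulerian set meets every cut evenly, so by (4) the other edges contribute
$$\sum_{e\in\delta_{J'}(K')}\bar y_e\equiv\sum_{e\in\delta_{J'}(K')}\pi_e . \tag{10}$$
For $y\in L$, an even number of crossing edges of $M_s$ have value 1. Thus $\sum_Qf_Q'$ is congruent to the left side of (7). Since $s$ is faulty under $\alpha$, some unit satisfies $f_Q\not\equiv f_Q'$. Fix such a unit $Q$.

*Step 4: Sampling that unit.* Suppose $Q$ comes from a border $(K,K')$. Apply Lemma 2 to $K'$ and to the sets $P\cap V_s$, where $P$ runs over the local parts for which $P\cap V_s$ lies in $K$ and has a neighbor in $K'$. Let $\Gamma$ be the resulting graph. If $Q$ is any other unit, let $\Gamma$ be the complete graph on the local parts that own the edge of $Q$, or that meet $Y_t$ for the child $t$ in $Q$. There are at most $\kappa$ such parts.

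In both cases $\Gamma$ has treewidth at most $\omega$. It contains every local part that owns an edge of $M_Q$ or meets $Y_t$ for some $t\in Q$. For each $t\in Q$, the local parts meeting $Y_t$ form a clique of $\Gamma$. For a border these statements follow from (F3) and the fact that $Y_t\setminus Z_s$ is a clique with vertices in both $K$ and $K'$.

Identify the vertices of $\Gamma$ with their tests $X_{P,s}$ and $z_c$, and sample them by Lemma 5. Suppose that, in an outcome of positive probability, all parts in $\Gamma$ are good and no child in $Q$ is faulty. For $e\in M_Q$, let $\hat y_e$ be the value prescribed by the owner of $e$. We compute $\sum_{e\in M_Q}\hat y_e$ in two ways.

An own edge $e$ has $\hat y_e=1$ exactly when its owner $P$ is marked and $e=e(P)$. For each $t\in Q$, all parts meeting $Y_t$ are good, so (7) holds at $t$. By (F2), every marked part that is counted in $f_Q$ on account of an edge of $E_t$ meets $Y_t$. Adding these contributions gives
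$$\sum_{e\in M_Q}\hat y_e\equiv f_Q .$$

On the other hand, the sampled values on each clique of $\Gamma$ are compatible with $\alpha$. So if $e\in M_Q$ meets $Z_s$, then $\hat y_e$ is the constant value of $y_e$ on $L_\alpha$. If $Q$ comes from a border, consider also each $e\in\delta_{J'}(K')$. Some $y\in L_\alpha$ satisfies the sampled values on the clique $\Gamma_e$. By (4), the sum of $\hat y$ over the edges represented by $e$ is
$$\pi_e+\sum_{c\ni e}\hat z_c,$$
where $\hat z_c$ is the sampled value of $z_c$. When we sum over $e\in\delta_{J'}(K')$, each $\hat z_c$ occurs an even number of times, and we obtain the right side of (10). Therefore
$$\sum_{e\in M_Q}\hat y_e\equiv f_Q' .$$

This contradicts the choice of $Q$. So in every outcome some part in $\Gamma$ is bad or some child in $Q$ is faulty. Each of these events depends only on $\alpha$ and one clique of $\Gamma$, so its probability in the sample is its conditional probability under $\mu$. The union bound now gives (9). □

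## 5 Separation in minor-free graphs

### 5.1 Step 1: A violation keeps $x^*$ away from the relaxation

**Proposition 7.** *Suppose $x^*$ violates, by $\varepsilon>0$, a locally disjoint GDP inequality whose coefficients are at most $\Delta$. Then $\|x-x^*\|_1\ge\varepsilon/\Delta$ for every $x\in\mathcal R$.*

**Proof:** Call a tooth *light* if all its halves belong to $\mathcal A$, and *heavy* otherwise. For a heavy tooth with $k$ halves, (3) and the subtour constraints give
$$w_T(x^*)\ge\sum_{j=1}^kx^*(\delta(T_j))-2-k\ge4+2(k-1)-2-k=k.$$
Define the affine function
$$\ell(x)=\sum_{T\text{ light}}w_T(x)+\sum_{T\text{ heavy}}k_T+\sum_H\big(x(F_H)-1\big).$$
Comparison with (2) shows that $\ell(x^*)\le-\varepsilon$ and that the coefficients of $\ell$ lie in $[0,\Delta]$. It therefore suffices to prove $\ell(x)\ge0$ for $x\in\mathcal R$.

Extend $x$ to a solution of (R1)–(R4). Give the halves of light teeth their costs from Section 4.1, and give each half of a heavy tooth the cost $\theta=1$. We claim that every handle satisfies
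$$x(F_H)+\sum_{T\sim H}\theta(T\cap H,T)\ge1. \tag{11}$$
This is immediate if one of its teeth is heavy. Otherwise partition $H$ into the halves $T\cap H$, for $T\sim H$, and singletons. Mark each half $P=T\cap H$, and let $B_P$ be a component of $G[T\setminus H]$ attaining the maximum in the definition of $\theta(P,T)$. The teeth of $H$ are pairwise disjoint and odd in number, so Lemma 6 applies.

An unmarked part is a singleton, and it is bad only if its state contains an edge of $F_H$. For a marked part $P=T\cap H$, a state with one edge to $B_P$ and one edge to $\bar T$ is good unless the latter edge belongs to $F_H$. By (R1), the probability that $P$ is bad is thus at most $x(F_H\cap\delta(P))$, plus $\theta(P,T)$ if $P$ is marked. Each edge of $F_H$ has exactly one end in $H$, so Lemma 6 gives (11).

Sum (11) over all handles and apply Lemma 4 to each light tooth. The result is $\ell(x)\ge0$. □

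### 5.2 Step 2: Extracting a cutting plane

**Theorem 8.** *For each fixed $q$ there is a deterministic polynomial-time algorithm that takes a rational point $x^*$ of the subtour polytope whose support graph has no $K_q$ minor, and does one of the following.*

*(a) It reports correctly that $x^*$ satisfies every locally disjoint GDP inequality.*

*(b) It returns an inequality $ax\ge b$ that holds for all tours of the complete graph and is violated by $x^*$.*

*In case (b), $|a_e|\le1$ on all support edges. Moreover, $b-ax^*\ge\varepsilon/\Delta$ whenever $x^*$ violates by $\varepsilon$ a locally disjoint GDP inequality with coefficients at most $\Delta$.*

**Proof:** The minimum cut value of $x^*$ is 2. Nagamochi et al. [19] list, in polynomial time, all cuts within any fixed factor of the minimum. So $\mathcal A$ has polynomial size and can be computed in polynomial time. The same is true of the decomposition and the families $\mathcal C_s$, by Theorem 1 and Lemma 2.

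There are polynomially many tests, each with polynomially many values, and $d$ depends only on $q$. Compatibility is decided by Gaussian elimination over $\mathrm{GF}(2)$. Hence (R1)–(R4) can be written down in polynomial time.

If $\mathcal R\neq\emptyset$, compute $\min\{\|x-x^*\|_1:x\in\mathcal R\}$ by linear programming. If the minimum is zero, Proposition 7 justifies answer (a). Otherwise LP duality yields $a\in[-1,1]^E$ and $b=\min_{x\in\mathcal R}ax$ such that $b-ax^*$ equals this minimum. Proposition 7 gives the stated bound on the violation.

If $\mathcal R=\emptyset$, take $a=0$ on $E$ and $b=n$. The bound again holds: an inequality (1) is valid for a tour of the complete graph, so its right side is at most $n\Delta$, and hence $\varepsilon\le n\Delta$.

In both cases $ax\ge b$ holds for all tours of $G$, by Proposition 3. Give every edge outside $E$ the coefficient $|b|+\sum_{e\in E}|a_e|$. Any tour using such an edge now satisfies the inequality too, and the violation at $x^*$ is unchanged. □

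**Corollary 9.** *For each fixed $q$, a superclass of all bipartition inequalities, and thus of all clique-tree and comb inequalities, can be separated in polynomial time at points of the subtour polytope whose support graphs have no $K_q$ minor. No bound on the number of handles or teeth is needed. If a bipartition inequality is violated by $\varepsilon$, the cut returned has coefficients in $[-1,1]$ on the support and is violated by at least $\varepsilon/6$. For a clique-tree inequality the bound is $\varepsilon/4$.* □

The two disjointness conditions of Section 2.1 have separate roles. Disjoint halves give the laminar family in Lemma 4, which uses no assumption on the structure of $G$. Disjoint teeth at each handle allow the contractions in Lemma 2 and bound the number of global parts in Lemma 6. Star inequalities may have nested halves, and domino-parity inequalities may have overlapping teeth at their single handle. Our argument does not extend to these classes, and we leave their separation under an arbitrary excluded minor open.

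Carr's algorithm [5] works in every support graph, but its exponent grows with the numbers of handles and teeth. The exponent in [6] grows with the number of handles. Ours depends only on the excluded minor, but it inherits the very large constants of Theorem 1, so the algorithm is not meant for computation as it stands. The lifting to edges outside the support is also crude. It would be useful to know whether a small part of (R1)–(R4) already gives strong cuts on the nearly planar support graphs met in practice.
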